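# Sharp Limits to the Comparison Principle for Denoising Lipschitz Images with Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation (TV) models of Sciacchitano, Dong and Zeng for Cauchy noise obey a comparison principle when the contrast is small. We determine how closely any accurate method can obey this principle for all data. A method has defect at most $D$ if raising the data by at most $\delta$ never lowers the output by more than $D\delta$. For every $D$ we find the exact asymptotic minimax error of such methods, in the maximum norm on periodic Lipschitz images and in mean square on constant images. For independent Cauchy noise of known scale, the unrestricted optimum is attainable in either problem if and only if $D\ge 2/\pi-1/2$. For methods that commute with grey level shifts, this means a Lipschitz constant of at least $4/\pi$ in the maximum norm. The results extend to every known noise density that has a finite moment of positive order and a $C^2$ logarithm with bounded first and second derivatives.

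**Key words.** Cauchy noise, comparison principle, image denoising, minimax lower bound, order statistic filter, total variation.

**AMS subject classifications.** 68U10, 94A08, 62C20, 62G08, 49J40

## 1. Introduction.

Many classical denoising methods, including the median filter and the ROF model [13], preserve order: brighter data give a brighter restoration. This comparison principle makes a method stable in the maximum norm and underlies much of its analysis. In this paper we ask what it costs when the noise has heavy tails.

We divide $\Omega=(0,1)^2$ into $N=n^2$ square pixels and observe $f=u+\xi$, where the $\xi_j$ are independent with a known density $p=e^{-\rho}$. The main example is Cauchy noise, $p(x)=\gamma/(\pi(\gamma^2+x^2))$. For this noise, Sciacchitano, Dong and Zeng [14] proposed the model

$$\inf_{u\in BV(\Omega)} J(u)+\frac\lambda2\left(\int_\Omega\log\big(\gamma^2+(u-f)^2\big)\,dx+\mu\|u-u_0\|_2^2\right),\tag{1.1}$$

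where $J$ is the total variation and $u_0$ is the median filtered image. It is strictly convex if $8\mu\gamma^2\ge1$. Later approaches include a nonconvex ADMM [12] and nonlocal myriad filters [11].

Propositions 3.3 and 4.3 of [14] give a comparison principle under a smallness condition on the contrast. Cauchy data on a fine grid violate any such condition with high probability. One would therefore like to remove it, if necessary by changing the model or by allowing an error. We say that a Borel map $T$ on $\mathbb R^N$ has *defect at most $D$* if

$$f_1\le f_2\quad\Longrightarrow\quad Tf_1\le Tf_2+D\|f_2-f_1\|_\infty .\tag{1.2}$$

The case $D=0$ is the comparison principle. We assume nothing else about $T$.

Our main result, Theorem 4.4, concerns periodic images with Lipschitz constant $A$. Under the regularity assumption (2.1), the minimax error in the maximum norm among methods with defect at most $D$ is

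$$\big(C(D)+o(1)\big)\left(\frac{A^2\log N}{N}\right)^{1/4}.$$

The constant $C(D)$ is given in (3.4) in terms of a one-dimensional obstacle problem, which we solve explicitly for Cauchy noise. It equals the constant for unrestricted methods if and only if

$$D\ \ge\ D_*:=\frac{\mathbb E\,(\rho''(\xi_1))_-}{\mathbb E\,\rho''(\xi_1)},\tag{1.3}$$

where $t_-=\max(-t,0)$. For Cauchy noise, $D_*=2/\pi-1/2$. Thus the convexity of (1.1) is governed by the most negative curvature of the data term, while the unavoidable defect is governed by its average negative curvature. Theorem 4.3 gives the corresponding result for the mean squared error on constant images, with the same threshold. There the optimum is reached by a strictly convex TV model.

The closest earlier result is that of Feng, Kao, Xu and Samworth [8]. They found the best asymptotic variance of M-estimators with a convex loss in linear regression, using the least concave majorant of $p\circ F^{-1}$, where $F$ is the distribution function. For Cauchy noise their efficiency is $0.878$. That majorant and that number are the endpoint $D=0$ of our formulas. We treat arbitrary methods, every defect, and a nonparametric class of images.

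At the other endpoint, exact constants in the maximum norm for unrestricted methods go back to Korostelev [10] and Donoho [7] for Gaussian noise. We use their conical test functions and kernels. Efficient combinations of order statistics are classical [4] and were used as image filters in [3]. Order preserving location functionals were studied in [1]. García Trillos, Jaffe and Sen [9] give lower bounds for a different measure of instability, the mean squared Euclidean gradient of an unbiased estimator.

Section 2 studies the obstacle problem, and Section 3 proves the lower bounds. In Section 4 we compute the defect of (1.1) and construct optimal methods. Section 5 lists numerical values, and Section 6 concludes.

## 2. Noise modeling.

Throughout the paper we assume that

$$\rho\in C^2(\mathbb R),\qquad \rho',\rho''\ \text{are bounded},\qquad \mathbb E|\xi_1|^{\epsilon_0}<\infty\ \text{ for some }\epsilon_0>0.\tag{2.1}$$

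This covers the Cauchy law and all Student laws. We identify vectors in $\mathbb R^N$ with functions that are constant on pixels, so that $\|\cdot\|_2^2$ is the mean square. A solution in $BV(\Omega)$ is turned into a vector by averaging over pixels, which preserves (1.2).

### 2.1. A constrained Fisher information.

Let $w=p\circ F^{-1}$. This function is positive and $C^2$ on $(0,1)$, it vanishes at $0$ and $1$, and

$$w'=-\rho'\circ F^{-1},\qquad -ww''=\rho''\circ F^{-1}.$$

For $\kappa\in[0,\infty]$ we define

$$I_\kappa=\min\left\{\int_0^1(\phi')^2:\ \phi\in H_0^1(0,1),\ w\le\phi\le(1+\kappa)w\right\}>0,\tag{2.2}$$

and we denote the unique minimizer by $\phi_\kappa$. In particular, $I_0=\mathbb E\rho'(\xi_1)^2=\mathbb E\rho''(\xi_1)$ is the Fisher information. We also set

$$c_\kappa=-w\phi_\kappa'',\qquad B_\kappa=\int_0^1c_\kappa,\qquad M_\kappa=\int_0^1(c_\kappa)_- .$$

Note that $M_0/B_0=D_*$.

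**Lemma 2.1.** *The function $\phi_\kappa'$ is bounded and locally Lipschitz, and $c_\kappa$ is bounded. The quantities $I_\kappa,B_\kappa,M_\kappa$ are continuous on $[0,\infty]$. Moreover $B_\infty=I_\infty$, $M_\infty=0$, and for finite $\kappa$,*

$$B_\kappa=I_\kappa+\kappa M_\kappa,\qquad I_\kappa\le I_0-2\kappa M_\kappa .\tag{2.3}$$

*Proof.* For $\kappa=0$ the regularity and (2.3) are clear. Let $\kappa>0$ and $\phi=\phi_\kappa$. One-sided variations show that $\phi$ is locally concave where $\phi<(1+\kappa)w$ and locally convex where $\phi>w$. These open sets cover $(0,1)$, and $\phi$ is locally affine where it touches neither obstacle.

A concave function touching $w$ from above is differentiable at the contact point, with derivative $w'$. The analogous fact holds at the upper obstacle, so $\phi\in C^1(0,1)$. Every value of $\phi'$ is taken at a contact point, so $\phi'$ is bounded. On a compact interval meeting only one contact set, the increment of $\phi'$ equals the increment of the obstacle's derivative between the first and last contact points. Hence $\phi'$ is locally Lipschitz.

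It follows that, almost everywhere, $c_\kappa=c_0\ge0$ on the lower contact set, $c_\kappa=(1+\kappa)c_0\le0$ on the upper one, and $c_\kappa=0$ elsewhere. Integration by parts gives

$$I_\kappa=\int\frac{\phi}{w}\,c_\kappa=B_\kappa-\kappa M_\kappa,\qquad 2B_\kappa=2\int w'\phi'\le I_0+I_\kappa ,$$

which proves (2.3). For $\kappa=\infty$ there is no upper contact set, so $M_\infty=0$ and $B_\infty=I_\infty$.

The function $I_\kappa$ is convex in $\kappa$, hence continuous on $(0,\infty)$. It is continuous at $0$ by $I_\kappa\le I_0$ and weak lower semicontinuity. To treat $\infty$, let $0\le\chi_k\le1$ be compactly supported cutoffs that equal $1$ on $[1/k,1-1/k]$ and satisfy $|\chi_k'|\le 2k$. Since $\phi_\kappa-w$ is Lipschitz and vanishes at the endpoints,

$$w+\chi_k(\phi_\kappa-w)\to\phi_\kappa\quad\text{in }H_0^1.\tag{2.4}$$

For $\kappa=\infty$, each of these functions is admissible in (2.2) for some finite parameter. So $I_\kappa$ is continuous at $\infty$.

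The constraint sets are convex and nested, which gives $\int(\phi_\kappa'-\phi_{\tau}')^2\le I_\kappa-I_{\tau}$ for $\kappa<\tau$. Therefore $\phi_\kappa\in H^1_0$ and $B_\kappa$ depend continuously on $\kappa$, and (2.3) shows that $M_\kappa$ is continuous on $(0,\infty]$. Finally, $M_\kappa\le(1+\kappa)M_0$, and

$$M_\kappa=\sup\Big\{-\int\phi_\kappa'(w\zeta)':\ \zeta\in C_c^1(0,1),\ 0\le\zeta\le1\Big\}$$

is lower semicontinuous. Hence $M_\kappa\to M_0$ as $\kappa\to0$. ∎

The number $I_\kappa$ is the least Fisher information of a motion in which each noise value moves upward at a speed between $1$ and $1+\kappa$. To make this precise, call $v\in C^2(\mathbb R)$ a *velocity* if $v=1$ outside a compact set, and put $\sigma_v=v\rho'-v'$.

**Lemma 2.2.** *For $\kappa\in[0,\infty)$ and $\varepsilon>0$ there is a velocity with $1\le v\le1+\kappa$ and $\mathbb E\sigma_v(\xi_1)^2\le I_\kappa+\varepsilon$. For every velocity we have $\mathbb E\sigma_v(\xi_1)=0$, and the density $p_t$ of $\xi_1+tv(\xi_1)$ satisfies, as $t\to0$,*

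$$\log\frac{p_t}{p}=t\sigma_v+O(t^2)\ \text{ uniformly on }\mathbb R,\qquad \mathbb E\log\frac{p_t}{p}(\xi_1)=-\frac{t^2}2\mathbb E\sigma_v(\xi_1)^2+O(|t|^3).\tag{2.5}$$

*Proof.* If $\phi=w\cdot(v\circ F^{-1})$, then $\phi'=-\sigma_v\circ F^{-1}$. Thus $\mathbb E\sigma_v=0$ and $\mathbb E\sigma_v^2=\int(\phi')^2$. The function $\chi_k(\phi_\kappa-w)/w$ is Lipschitz, has compact support, and takes values in $[0,\kappa]$. We mollify it, add $1$, and compose with $F$. By (2.4), this gives the required velocity.

For small $t$, the map $x\mapsto y=x+tv(x)$ is a diffeomorphism, and

$$\log\frac{p_t}{p}(y)=\rho(y)-\rho(x)-\log(1+tv'(x))=t\sigma_v(x)+O(t^2).$$

Since $\sigma_v$ is bounded and Lipschitz, the first formula in (2.5) follows. The second follows by expanding the exponential in $\mathbb E\exp(\log(p_t/p)(\xi_1))=1$. ∎

### 2.2. The Cauchy case.

**Proposition 2.3.** *Let the noise be Cauchy with scale $\gamma$. For $b\in[\pi/2,\pi]$, let $a\in(0,\pi/2]$ solve $a+\cot(a/2)=b+\cot(b/2)$, and put $1+\kappa=\sin a/\sin b$. Every $\kappa\in[0,\infty]$ arises in this way, and*

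$$B_\kappa+M_\kappa=\frac{a+(2+\cos a)\sin a}{2\pi\gamma^2},\qquad M_\kappa=(1+\kappa)\frac{(2+\cos b)\sin b-(\pi-b)}{2\pi\gamma^2},\tag{2.6}$$

*with $M_\infty=0$. In particular, $I_0=1/(2\gamma^2)$ and $D_*=2/\pi-1/2$.*

*Proof.* With $\theta=2\pi(s-1/2)$ we have $w(s)=W(\theta)/(2\pi\gamma)$, where $W=1+\cos\theta=\sin\theta\cot(\theta/2)$. The function $G(\theta)=\theta+\cot(\theta/2)$ decreases from $+\infty$ on $(0,\pi/2]$ and increases on $[\pi/2,\pi]$. So $a$ is well defined and depends continuously on $b$.

Let $\Phi$ be the even function equal to $W$ on $[0,a]$, to $(G(a)-\theta)\sin a$ on $[a,b]$, and to $(1+\kappa)W$ on $(b,\pi]$. Values and slopes match at the junctions. On $(a,b)$,

$$(\Phi/W)'=\frac{\sin a\,\sin\theta\,(G(a)-G(\theta))}{W^2}\ge0 .$$

Hence $\kappa\ge0$ and $W\le\Phi\le(1+\kappa)W$. Moreover, $\Phi''<0$ only on the lower obstacle and $\Phi''>0$ only on the upper one. This gives the variational inequality for (2.2), so $\phi_\kappa=\Phi/(2\pi\gamma)$.

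Integrating $c_0=\gamma^{-2}\cos\theta(1+\cos\theta)$ over the contact sets gives (2.6). The endpoints $b=\pi/2$ and $b=\pi$ correspond to $\kappa=0$ and $\kappa=\infty$, so all values of $\kappa$ occur. ∎

## 3. Lower bounds.

In this section we bound the error of every method satisfying (1.2). The idea is that such a method must respond to an uneven brightening of the data almost as strongly as to a uniform one. A suitable uneven brightening is harder to detect, so a strong response to it forces a large random error.

### 3.1. Defect and stability.

For $D=0$ the next statement is due to Crandall and Tartar [5], whose argument we adapt.

**Proposition 3.1.** *Suppose that $T(f+t)=Tf+t$ for all constants $t$. Then $T$ has defect at most $D$ if and only if it is $(1+2D)$-Lipschitz in the maximum norm.*

*Proof.* If $\|f_1-f_2\|_\infty\le\delta$, then $f_1\le f_2+\delta\le f_1+2\delta$, and (1.2) gives $Tf_1\le Tf_2+(1+2D)\delta$. Conversely, if $f_1\le f_2\le f_1+\delta$, then $\|f_1+\delta/2-f_2\|_\infty\le\delta/2$. Hence $Tf_1+\delta/2\le Tf_2+(1+2D)\delta/2$. ∎

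### 3.2. Mean squared error.

Let $T:\mathbb R^N\to\mathbb R$ satisfy $\mathbb ET(y+\xi)^2<\infty$ for some $y$. Since $\rho'$ is bounded, this then holds for all $y$, and $\beta(y)=\mathbb ET(y+\xi)$ is of class $C^1$.

**Theorem 3.2.** *If such a map $T$ has defect at most $D$, then for all $y\in\mathbb R^N$, $g\in[0,\infty)^N$ and $r\ge0$,*

$$g\cdot\nabla\beta(y)\le Dr+\Big(\operatorname{Var}T(y+\xi)\sum_{j:\,g_j>0}g_j^2I_{r/g_j}\Big)^{1/2}.\tag{3.1}$$

*Proof.* Take velocities $v_j$ from Lemma 2.2 with $\kappa=r/g_j$, and take $v_j=1$ if $g_j=0$. For $t>0$ put $\xi_j^t=\xi_j+tg_jv_j(\xi_j)$. Then $\xi+tg\le\xi^t\le\xi+tg+tr$. By (1.2) and (2.5),

$$\beta(y+tg)\le \mathbb ET(y+\xi^t)+Dtr=\beta(y)+t\,\mathbb E\Big[T(y+\xi)\sum_jg_j\sigma_{v_j}(\xi_j)\Big]+Dtr+O(t^2).$$

The variables $\sigma_{v_j}(\xi_j)$ are independent and centered. We let $t\to0$, apply the Cauchy–Schwarz inequality, and let $\varepsilon\to0$ in Lemma 2.2. ∎

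We now define

$$V(D)=\sup_{0\le\kappa<\infty}\frac{\max(1-\kappa D,0)^2}{I_\kappa}.\tag{3.2}$$

**Corollary 3.3.** *For every $N$ and every $T:\mathbb R^N\to\mathbb R^N$ with defect at most $D$,*

$$\sup_{t\in\mathbb R}\mathbb E\|T(t+\xi)-t\|_2^2\ge\frac{V(D)}N.\tag{3.3}$$

*If the grey level $t$ is restricted to $[0,1]$, the lower bound is $(V(D)-o(1))/N$.*

*Proof.* Suppose the error is at most $R<\infty$ for all $t$ in an interval of length $\ell$. The mean of the output pixels has defect at most $D$, variance at most $R$, and absolute bias at most $\sqrt R$. We apply (3.1) to it with $g=(1,\dots,1)$ and $r=\kappa$, and integrate over the interval:

$$\ell-2\sqrt R\le\ell\big(\kappa D+\sqrt{NI_\kappa R}\big).$$

Thus $\sqrt R\ge(1-\kappa D)/(\sqrt{NI_\kappa}+2/\ell)$. Letting $\ell\to\infty$, or taking $\ell=1$, gives the two claims. ∎

### 3.3. Lipschitz images.

Fix $A>0$. Let $\mathcal U$ be the set of $\mathbb Z^2$-periodic functions with Euclidean Lipschitz constant at most $A$, sampled at the pixel centres. We set

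$$R_n(D)=\inf_T\ \sup_{u\in\mathcal U}\mathbb E\|T(u+\xi)-u\|_\infty ,$$

where $T$ ranges over maps with defect at most $D$. We write $R_n(\infty)$ for the infimum over all Borel maps. From now on $g(x)=1-|x|$ on the unit disc, and

$$H(r)=\int_{|x|<1}g^2I_{r/g}\,dx,\qquad C(D)=\sup_{0\le r<\infty}\frac{1-Dr}{H(r)^{1/4}},\qquad \Delta_n=\Big(\frac{A^2\log N}N\Big)^{1/4}.\tag{3.4}$$

Note that $\int g=\pi/3$ and $H(0)=\pi I_0/6$.

**Theorem 3.4.** *For $0\le D<\infty$ we have $\liminf R_n(D)/\Delta_n\ge C(D)$. Moreover, $\liminf R_n(\infty)/\Delta_n\ge H(0)^{-1/4}$.*

*Proof.* Fix $r\ge0$ and $\varepsilon\in(0,1/2)$. Divide the unit disc into the annuli $\{(i-1)/l<g\le i/l\}$, $1\le i\le l$. On the $i$th annulus, use a velocity from Lemma 2.2 with $\kappa=rl/i$ and tolerance $1/l$. For large $l$, this assigns to each $x$ one of finitely many velocities $v_x$, with

$$0\le g(x)(v_x-1)\le r,\qquad \widetilde H:=\int g^2\,\mathbb E\sigma_{v_x}^2\,dx\le H(r)+\varepsilon .$$

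Define $h$ by $NA^2h^4\widetilde H=(1-2\varepsilon)\log N$. Choose $k_n\asymp h^{-2}\asymp(N/\log N)^{1/2}$ disjoint discs of radius $h$ in $\Omega$, centred at pixel centres $z_k$. For $s\in\{\pm1\}^{k_n}$, let $u_s$ equal $s_kAh\,g((x-z_k)/h)$ on the $k$th disc and $0$ elsewhere. Then $u_s\in\mathcal U$.

*Coupling on one disc.* For its pixel centres $x_j$, write $t_j=Ah\,g((x_j-z_k)/h)$, and let $v_j$ be the corresponding velocity. Let $Q^\pm$ be the law of $(\xi_j\pm t_jv_j(\xi_j))_j$, and let $Q$ be the law of $(\xi_j)_j$. Since $nh\to\infty$, Riemann sums give

$$\sum_jt_j^2\,\mathbb E\sigma_{v_j}^2=(1-2\varepsilon+o(1))\log N,\qquad \sum_jt_j^3=O(h\log N)=o(1).$$

By (2.5), under $Q$ each of the variables $\log(dQ^\pm/dQ)$ has mean $-(\frac12-\varepsilon+o(1))\log N$ and variance $O(\log N)$. By Chebyshev's inequality, both densities exceed $N^{-1/2+\varepsilon/2}$ with $Q$-probability tending to one. For large $n$, therefore,

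$$\pi_n:=\int\min(dQ^+,dQ^-)\ge\tfrac12N^{-1/2+\varepsilon/2}.$$

We couple $Q^+$ and $Q^-$ maximally and invert the maps $x\mapsto x\pm t_jv_j(x)$. This gives noise vectors $\xi^+$ and $\xi^-$, each with law $Q$, and an event $\mathcal C_k$ of probability $\pi_n$ on which

$$\xi_j^++t_jv_j(\xi_j^+)=\xi_j^--t_jv_j(\xi_j^-)\quad\text{for all }j.$$

On $\mathcal C_k$, the data $f_j^\pm=\pm t_j+\xi_j^\pm$ satisfy

$$f_j^--f_j^+=t_j\big(v_j(\xi_j^+)-1\big)+t_j\big(v_j(\xi_j^-)-1\big)\in[0,2Ahr].\tag{3.5}$$

On this event the brighter image has produced the darker data at every pixel of the disc.

*Combining the discs.* We perform the couplings independently on all discs and use one independent noise sample outside them. Let $f^s$ use the data $f^{s_k}$ on the $k$th disc. Then $f^s$ has the law of $u_s+\xi$. Since $k_n\pi_n\to\infty$, some $\mathcal C_k$ occurs with probability tending to one.

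Fix such an outcome and such an index $k$. Pair the sign vectors $s,s'$ that differ only in that $s_k=1$ and $s'_k=-1$. By (3.5) and (1.2),

$$(Tf^s)(z_k)-(Tf^{s'})(z_k)\le2DAhr,\qquad\text{whereas}\qquad u_s(z_k)-u_{s'}(z_k)=2Ah.$$

The two errors therefore add up to at least $2Ah(1-Dr)$. Averaging over $s$ and taking expectations, we obtain $R_n(D)\ge(1-o(1))Ah(1-Dr)$.

Since $Ah=((1-2\varepsilon)/\widetilde H)^{1/4}\Delta_n$, the first claim follows by letting $\varepsilon\to0$ and optimizing over $r$. For $r=0$ the paired data coincide, so (1.2) is not needed. This gives the second claim. ∎

**Proposition 3.5.** *If $D<D_*$, then $V(D)>1/I_0$ and $C(D)>H(0)^{-1/4}$.*

*Proof.* By Lemma 2.1 and dominated convergence, as $\kappa,r\to0$,

$$\frac{I_\kappa}{I_0}\le1-2D_*\kappa+o(\kappa),\qquad \frac{H(r)}{H(0)}\le1-\frac{2r}{H(0)}\int gM_{r/g}\,dx=1-4D_*r+o(r).$$

It suffices to insert small positive $\kappa$ and $r$ in (3.2) and (3.4). ∎

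### 3.4. Deblurring and denoising case.

Section 4.3 of [14] also asserts a comparison principle in the presence of blur. Theorem 3.2 shows how restrictive an unconditional version would be.

**Corollary 3.6.** *Let $u$ be a centered Gaussian vector independent of $\xi$, let $K$ be any $N\times N$ matrix, and let $T$ have defect zero. For every pixel $i$ there is $k\in[0,\infty)^N$ such that*

$$\mathbb E\big(T_i(Ku+\xi)-u_i\big)^2\ge\mathbb E(k\cdot Ku-u_i)^2+I_\infty^{-1}\sum_jk_j^2 .$$

*Proof.* We may assume that the left side is finite. The function $\beta(y)=\mathbb ET_i(y+\xi)$ has a nonnegative gradient. Applying (3.1) in the direction $\nabla\beta(y)$ and letting $r\to\infty$ gives $\operatorname{Var}T_i(y+\xi)\ge|\nabla\beta(y)|^2/I_\infty$. The left side is thus at least

$$\mathbb E(\beta(Ku)-u_i)^2+I_\infty^{-1}\,\mathbb E|\nabla\beta(Ku)|^2 .$$

Put $k=\mathbb E\nabla\beta(Ku)$. By Gaussian integration by parts, $\beta(Ku)-k\cdot Ku$ is orthogonal to all linear functions of $u$. The claim follows from this orthogonality and Jensen's inequality. ∎

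For Gaussian images, then, an order preserving method does no better than some linear filter with nonnegative weights does under Gaussian noise of variance $1/I_\infty$.

## 4. Convex variational models and optimal filters.

We first compute the defect of (1.1). Then we replace the median by other combinations of order statistics and show that Corollary 3.3 and Theorem 3.4 are asymptotically sharp.

### 4.1. Median filter.

**Proposition 4.1.** *Let $u_0$ be the $3\times3$ median of $f$, and let $n\ge5$. If $8\mu\gamma^2>1$, the smallest bound on the defect of (1.1) that is valid for all $\lambda>0$ is $1/(8\mu\gamma^2-1)$. If $8\mu\gamma^2=1$, no finite bound is valid for all $\lambda$.*

*Proof.* Put $\ell(t)=\log(\gamma^2+t^2)$. Then $\ell''\ge-1/(4\gamma^2)$, with equality at $\sqrt3\gamma$.

Let $8\mu\gamma^2>1$ and $f_1\le f_2\le f_1+\delta$. Denote the medians by $m_1\le m_2$ and the solutions by $u_1,u_2$. Write $h_i(t)=\ell(t-f_i)+\mu(t-m_i)^2$. For $s>\delta/(8\mu\gamma^2-1)$,

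$$h_1'(t+s)-h_2'(t)\ge2\mu s-\frac{s+\delta}{4\gamma^2}>0.$$

We now use the lattice argument of [14, Proposition 3.3]. The function $\tilde u=u_1-s$ minimizes $J+\frac\lambda2\int h_1(\cdot+s)$. Compare $\tilde u$ with $\tilde u\wedge u_2$, and compare $u_2$ with $\tilde u\vee u_2$. Since $J(\tilde u\wedge u_2)+J(\tilde u\vee u_2)\le J(\tilde u)+J(u_2)$, we obtain

$$\int_{\{\tilde u>u_2\}}\int_{u_2}^{\tilde u}\big(h_1'(t+s)-h_2'(t)\big)\,dt\,dx\le0 .$$

Hence $u_1\le u_2+s$ almost everywhere, which proves the upper bound.

For the converse, let $8\mu\gamma^2\ge1$ and $f=z\mathbf 1_Q$, where $Q$ is a central pixel. Then $u_0=0$. We parametrize

$$t(y)=\frac{\ell'(y)}{2\mu},\qquad z(y)=y+t(y),$$

so that $z$ is strictly increasing. The data term has the unique pointwise minimizer $t(y)\mathbf 1_Q$. At the solution of (1.1), the data term exceeds its minimum by at most $2J(t(y)\mathbf 1_Q)/\lambda$. By strict convexity and coercivity, the solution tends to $t(y)\mathbf 1_Q$ in $L^1$ as $\lambda\to\infty$.

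A bound $D$ valid for all $\lambda$ therefore satisfies $-t'(y)\le Dz'(y)$. At $y=\sqrt3\gamma$, this reads $1\le D(8\mu\gamma^2-1)$. ∎

The data in this example have contrast of order $\gamma$, so the smallness condition in [14] has to be read in units of $\gamma$. With the logarithmic term omitted, the first part of the proof gives the usual comparison principle for the ROF model.

### 4.2. Order statistic filters.

Let $y_{(1)}\le\dots\le y_{(m)}$ be the ordered entries of $y\in\mathbb R^m$. We use $c_\kappa$ as a weight function and apply the classical linearization of such statistics (cf. [4, 15]).

**Lemma 4.2.** *Fix $\kappa\in[0,\infty]$ and $\eta>0$. For all large $m$ there is a map $S(y)=\sum_{i=1}^m\omega_iy_{(i)}-\omega_0$ with defect at most $M_\kappa$ such that $S(y+t)=S(y)+B_\kappa t$ and*

$$S(\xi_1,\dots,\xi_m)=\frac1m\sum_{j=1}^m\psi(\xi_j)+\mathcal R .$$

*Here $\psi$ is bounded and independent of $m$, and*

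$$\mathbb E\psi(\xi_1)=\mathbb E\mathcal R=0,\qquad \mathbb E\psi(\xi_1)^2\le(1+\eta)I_\kappa,\qquad (\mathbb E\mathcal R^8)^{1/8}=O(1/m).$$

*Proof.* For a weight function $c$, let $\Psi_c$ be the primitive of $c/w$ with mean zero on $(0,1)$. Then $\Psi_{c_\kappa}=-\phi_\kappa'$ is bounded.

We restrict $c_\kappa$ to a large compact subinterval and mollify it. This does not increase the integral of the negative part. It changes $\int c$, and $\Psi_c$ in $L^2$, arbitrarily little. We restore the integral by adding a small multiple of a fixed nonnegative bump, or by multiplying by a factor slightly below one. The result is $c\in C_c^1(0,1)$ with

$$\int c=B_\kappa,\qquad\int c_-\le M_\kappa,\qquad\int\Psi_c^2\le(1+\eta)I_\kappa .$$

Let $\Gamma(s)=\int_0^sc$ and $\omega_i=\Gamma(i/m)-\Gamma((i-1)/m)$. If $y\le y'\le y+\delta$, each order statistic increases by a number in $[0,\delta]$. So the defect is at most $\sum(\omega_i)_-\le M_\kappa$. Also $\sum_{i\ge1}\omega_i=B_\kappa$.

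Let $F_m$ be the empirical distribution function. Integration by parts gives

$$\sum_{i\ge1}\omega_i\xi_{(i)}-\int_0^1cF^{-1}=\int_{\mathbb R}\big(\Gamma(F)-\Gamma(F_m)\big)dx=\int_{\mathbb R}c(F)(F-F_m)\,dx+\mathcal R_0,$$

where the last equality defines $\mathcal R_0$. The linear term equals $\frac1m\sum\psi(\xi_j)$, where $\psi$ is centered and $\psi'=c\circ F$. Thus $\psi=\Psi_c\circ F$.

Suppose that $c$ is supported in $[2\tau,1-2\tau]$, and put $d=\|F_m-F\|_\infty$. If $d\le\tau$, the integrand of $\mathcal R_0$ vanishes unless $\tau\le F\le1-\tau$, and Taylor's formula gives $\mathcal R_0=O(d^2)$. The Dvoretzky–Kiefer–Wolfowitz inequality [6] states that $\mathbb P(d>t)\le C_0e^{-2mt^2}$ for an absolute constant $C_0$. This part of $\mathcal R_0$ is therefore $O(1/m)$ in $L^8$.

The event $d>\tau$ has exponentially small probability. If $\omega_i\neq0$ and $|\xi_{(i)}|>t$, then at least $2\tau m$ of the $|\xi_j|$ exceed $t$. By (2.1), this has probability at most

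$$2^m\,\mathbb P(|\xi_1|>t)^{2\tau m}\le(t_0/t)^{2\tau\epsilon_0m}$$

for a constant $t_0$. Hence $\mathcal R_0$ is bounded in $L^{16}$, uniformly for large $m$. By the Cauchy–Schwarz inequality, the event $d>\tau$ contributes an exponentially small amount in $L^8$. We conclude by taking $\omega_0=\mathbb E\sum_{i\ge1}\omega_i\xi_{(i)}$ and $\mathcal R=\mathcal R_0-\mathbb E\mathcal R_0$. ∎

### 4.3. A convex model that is optimal on constant images.

Fix $D\ge0$ and $\eta>0$. If $D\ge D_*$, let $\kappa=0$. Otherwise, Lemma 2.1 provides $\kappa\in(0,\infty]$ with $M_\kappa/B_\kappa=D$.

Let $q$ divide $n$, and split the image into blocks of $m=q^2$ pixels. On each block $Q$, put $u_0=S(f|_Q)/B_\kappa$ with $S$ from Lemma 4.2. We consider the strictly convex model

$$\inf_{u\in BV(\Omega)}J(u)+\frac\lambda2\|u-u_0\|_2^2 .\tag{4.1}$$

It keeps the quadratic penalty of (1.1), and the noise law enters only through the filter.

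**Theorem 4.3.** *Assume (2.1) and fix $\lambda>0$. The solution map $f\mapsto\hat u$ of (4.1) commutes with constants and has defect at most $D$. On every constant image $t$, as $q\to\infty$,*

$$\mathbb E\|\hat u-t\|_2^2\le(1+\eta+o(1))\frac{V(D)}N .$$

*Hence (3.3) is asymptotically sharp. Moreover $V(D)=I_\kappa/B_\kappa^2$, and $V(D)$ equals the Cramér–Rao constant $1/I_0$ if and only if $D\ge D_*$.*

*Proof.* The map $f\mapsto u_0$ commutes with constants and has defect at most $D$. The map $u_0\mapsto\hat u$ commutes with constants and preserves order. This proves the first statement, and we may take $t=0$.

Let bars denote means over $\Omega$. In two dimensions we have the Poincaré inequality $\|u-\bar u\|_2\le C_\Omega J(u)$. Put $Y=\|u_0\|_2^2$ and $y_0=(\lambda C_\Omega)^{-2}$. If $Y\le y_0$, then for every $u$,

$$\lambda\langle u-\bar u_0,u_0-\bar u_0\rangle=\lambda\langle u-\bar u,u_0\rangle\le J(u),$$

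and expanding the square in (4.1) shows that $\hat u=\bar u_0$. In all cases $\|\hat u\|_2^2\le Y$, because the proximal map of $J$ is nonexpansive and fixes $0$. Therefore

$$\mathbb E\|\hat u\|_2^2\le\mathbb E\bar u_0^2+\mathbb E\big[Y\mathbf 1_{Y>y_0}\big].$$

By Lemma 4.2, the $N/m$ block values are independent and centered. Their variance is at most $(1+\eta+o(1))I_\kappa/(mB_\kappa^2)$, and their fourth moment is $O(m^{-2})$. The first term is thus at most $(1+\eta+o(1))I_\kappa/(NB_\kappa^2)$. For large $m$ we have $\mathbb EY\le y_0/2$, so the second term is at most $4\operatorname{Var}(Y)/y_0=O(1/(Nm))$.

If $\kappa$ is finite, (2.3) gives $1-\kappa D=I_\kappa/B_\kappa$, and so $I_\kappa/B_\kappa^2\le V(D)$. If $\kappa=\infty$, then $D=0$ and $I_\kappa/B_\kappa^2=1/I_\infty=V(0)$. This proves the error bound. Since $\eta$ is arbitrary, (3.3) forces $V(D)=I_\kappa/B_\kappa^2$. The last statement follows from this identity and Proposition 3.5. ∎

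### 4.4. The exact minimax error on Lipschitz images.

For nonconstant images we let the filter vary inside the window. Blocks near the centre use a small $\kappa$, and those near the rim use an almost order preserving filter.

**Theorem 4.4.** *Assume (2.1). For every $A>0$ and $0\le D<\infty$,*

$$\lim_{n\to\infty}\frac{R_n(D)}{\Delta_n}=C(D),\qquad\lim_{n\to\infty}\frac{R_n(\infty)}{\Delta_n}=\Big(\frac6{\pi I_0}\Big)^{1/4}.$$

*The two limits agree if and only if $D\ge D_*$. Among methods that commute with constants and are $L$-Lipschitz in the maximum norm, where $L\ge1$, the minimax constant is $C((L-1)/2)$. It equals the unrestricted constant if and only if $L\ge\mathbb E|\rho''(\xi_1)|/\mathbb E\rho''(\xi_1)$. For Cauchy noise this ratio is $4/\pi$.*

*Proof.* Fix $\eta\in(0,1)$ and let $\Lambda=\{y\in\eta\mathbb Z^2:|y|<1\}$. For $r\in[0,\infty]$, write $I_y,B_y,M_y$ for the values at $\kappa=r/g(y)$. With all sums taken over $\Lambda$, set

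$$Z=\eta^2\sum gB_y,\qquad H_\eta(r)=\eta^2\sum g^2I_y,\qquad D_\eta(r)=\frac{\eta^2}Z\sum gM_y .$$

The function $D_\eta$ is continuous, with $D_\eta(0)=D_*$ and $D_\eta(\infty)=0$. If $D\ge D_*$ we take $r=0$. Otherwise we choose $r$ with $D_\eta(r)=D$. The value $r=\infty$ can occur only when $D=0$, and then we read $rD=0$. In all cases, Lemma 2.1 gives

$$\eta^2\sum g^2B_y=H_\eta+rDZ,\qquad H_\eta\le Z.\tag{4.2}$$

*The method.* Define $h$ by $NA^2h^4H_\eta=\log N$, and let $q=\lfloor\eta hn\rfloor$. Then $q^2\asymp(N\log N)^{1/2}$. For a pixel $z$ and $y\in\Lambda$, let $Q_{z,y}$ be the $q\times q$ block of the periodic grid whose lower left pixel is $z_y=z+qy/(\eta n)$. For fixed $z$ and large $n$, these blocks are disjoint. Let $S_y$ be given by Lemma 4.2 with $\kappa=r/g(y)$, and put

$$U_z(f)=\frac{\eta^2}Z\sum_{y\in\Lambda} g(y)\,S_y(f|_{Q_{z,y}}).$$

This map commutes with constants and has defect at most $D_\eta(r)\le D$.

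Choose a set $\mathcal Z$ of $O(h^{-2})$ pixels such that every pixel $x$ lies within distance $\eta h$ of some $z(x)\in\mathcal Z$. We define $(Tf)(x)=U_{z(x)}(f)$.

*The bias.* Let $u\in\mathcal U$. On $Q_{z,y}$ we have $|u-u(z_y)|\le2A\eta h$. By Proposition 3.1, replacing $u$ by $u(z_y)$ on each block changes $U_z$ by at most $2(1+2D)A\eta h$. After this replacement, $U_z$ equals

$$\frac{\eta^2}Z\sum gB_y\,u(z_y)+U_z(\xi).$$

Now $|u(z_y)-u(z)|\le Ah(1-g(y))$ and $|u(x)-u(z(x))|\le A\eta h$. Using (4.2), we get

$$\|T(u+\xi)-u\|_\infty\le Ah\Big(1-rD-\frac{H_\eta}Z+(3+4D)\eta\Big)+\max_{z\in\mathcal Z}|U_z(\xi)| .\tag{4.3}$$

*The noise.* The remainders from Lemma 4.2 contribute $O(|\mathcal Z|^{1/8}q^{-2})=o(h)$ to the expected maximum. The linear part of $U_z(\xi)$ is a sum of independent centered terms, each bounded by $b_n=O(q^{-2})$. Its variance is at most

$$s_n^2=(1+\eta)\frac{\eta^2H_\eta}{q^2Z^2}=(1+\eta+o(1))\frac{H_\eta}{Nh^2Z^2}.$$

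By Bernstein's inequality, the expected maximum modulus of $k$ such sums is at most $s_n\sqrt{2\log 2k}+b_n\log2k$; see [2, Chapter 2]. Here $2\log(2|\mathcal Z|)\le(1+o(1))\log N$. The definition of $h$ then gives

$$\mathbb E\max_{z\in\mathcal Z}|U_z(\xi)|\le\big(\sqrt{1+\eta}+o(1)\big)Ah\frac{H_\eta}Z .$$

*Passing to the limit.* We insert this bound in (4.3) and use $H_\eta\le Z$ and $Ah=H_\eta^{-1/4}\Delta_n$:

$$\limsup_{n\to\infty}\frac{R_n(D)}{\Delta_n}\le\frac{1-rD+(4+4D)\eta}{H_\eta(r)^{1/4}}.$$

The function $g^2I_{r/g}$, extended by zero to the unit circle, is jointly continuous on the product of the closed disc and $[0,\infty]$. Hence $H_\eta\to H$ uniformly in $r$ as $\eta\to0$. Also $H\ge H(\infty)>0$ and $C(0)=H(\infty)^{-1/4}$. The right side is therefore at most $C(D)+o(1)$ as $\eta\to0$. Together with Theorem 3.4, this proves the first limit.

For $D\ge D_*$ we used $r=0$, so $C(D)=H(0)^{-1/4}$. Since $R_n(\infty)\le R_n(D_*)$, Theorem 3.4 gives the second limit. For $D<D_*$, the two limits differ by Proposition 3.5.

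Finally, the method we constructed commutes with constants. The remaining statements follow from Propositions 3.1 and 2.3, because $1+2D_*=\mathbb E|\rho''|/\mathbb E\rho''$. ∎

## 5. Numerical values.

Table 1 evaluates Theorem 4.3 for Cauchy noise by means of (2.3) and (2.6). The entries do not depend on $\gamma$.

Table 1: *Best asymptotic accuracy on constant images for a given defect.*

| $b$ | Defect $D$ | Lipschitz constant $1+2D$ | Efficiency $2\gamma^2/V(D)$ | PSNR loss (dB) |
|---|---|---|---|---|
| $\pi$ | 0 | 1 | 0.878 | 0.56 |
| $5\pi/6$ | 0.024 | 1.047 | 0.966 | 0.15 |
| $3\pi/4$ | 0.052 | 1.103 | 0.988 | 0.05 |
| $2\pi/3$ | 0.086 | 1.173 | 0.998 | 0.01 |
| $\pi/2$ | $2/\pi-1/2\approx0.137$ | $4/\pi\approx1.273$ | 1 | 0 |

A defect of about $0.05$ already removes nine tenths of the loss caused by the exact comparison principle. For the model (1.1), Proposition 4.1 shows that the defect is at most $D_*$ for all $\lambda$ exactly when $8\mu\gamma^2\ge1+1/D_*\approx8.32$. This is more than eight times the penalty needed for convexity.

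## 6. Conclusion.

Under Cauchy noise, no method with the optimal accuracy on Lipschitz or constant images can satisfy the comparison principle of [14] for all data. The smallest defect compatible with that accuracy is $2/\pi-1/2$, and for every smaller defect the obstacle problem (2.2) gives the exact loss. Its solution determines both the perturbation used in the lower bounds and the weights of the optimal filters. We have not determined exact constants for images with edges, and we do not claim that the deblurring bound of Corollary 3.6 is sharp.
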